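# Can Structure Widen a Belief Net's Error-Bars?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the CPtable rows of a belief net have independent Dirichlet posteriors, the response to a query is a random variable. For a complete graph with consistent counts it has a Beta distribution. For other graphs this Beta distribution is generally wrong, and the usual error-bars are large-sample approximations. This paper asks whether the complete-structure answer is at least safe. We attach to each posterior a number $m_*$, which equals the sample size (prior counts included) for decomposable nets with BDe priors. We show that structure never increases the Bregman risk generated by $\phi$, for any expectation in any net, if and only if $(\phi'')^{-1/(m_*+2)}$ is concave. A boundary case of this condition shows that every conditional query satisfies the Kullback–Leibler tail bound of the complete-structure Beta distribution. The resulting credible intervals are valid at every sample size, with no minimum cell count and no further dependence on the graph. For each net, $m_*$ is the largest number for which these bounds hold.

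## 1 Introduction

A belief net learned from data answers a query such as $Pr\{\text{Flu=true}\mid\text{Fever=true}\}$ with a number that is itself uncertain. Van Allen, Greiner and Hooper [VGH01] quantify this uncertainty by a Delta-method interval, justified in the large-sample limit. They also describe a degenerate case: for a complete graph, the joint distribution is a single Dirichlet vector, so every response is Beta. They explain why this fails for sparser graphs, and their experiments find it the less accurate method.

We ask whether the complete-structure answer, although inaccurate, errs on the safe side. Deleting arcs lets many contexts share one CPtable row, and one expects such pooling to reduce uncertainty. If it always does, the Beta distribution should supply error-bars for every net at every sample size.

The expectation is correct to first order [Alt84], but it is false as stated. Take two unconnected binary nodes with independent uniform parameters $U,V$. The difference of their marginal probabilities has mean absolute deviation $\mathbb E|U-V|=1/3$. With an arc between the nodes, and the same mean and total count, this deviation is only $1/\pi$. So structure can increase uncertainty, and the answer depends on how uncertainty is measured.

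We determine exactly which smooth convex measures are safe. Squared error and logarithmic loss are. Exponential moments, the usual route to tail bounds, never are. However, the negative moment of order $m_*$ lies on the boundary of the safe class, and it is enough to give error-bars for all conditional queries.

Section 2 fixes notation. Section 3 proves the characterization and derives the error-bars. Section 4 gives exact examples showing the limits of the comparison, and Section 5 discusses earlier work.

## 2 Belief nets and their complete-structure counterparts

We follow the notation of [VGH01]. Each node $v$ carries a variable $X_v$ with finitely many values (at least two) and has parent vector $F_v$. The CPtable rows $\Theta_{v|f}$ are independent Dirichlet vectors with positive parameters $\alpha_{v,x|f}$, totals $\alpha_{v,\cdot|f}$ and means $\mu_{v,x|f}$. Let $P_\Theta$ be the random joint distribution, and let $P=P_\mu=\mathbb E P_\Theta$. For a probability vector $S$ and a function $g$, write $\langle S,g\rangle=\sum_xS_xg(x)$.

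A query has response $Q=P_\Theta(H=h\mid E=e)$, where $H$ is nonempty and disjoint from $E$. Its plug-in estimate is $\hat q=P(h\mid e)$, which need not equal $\mathbb EQ$ [HAGH09]. The Delta-method variance $\tilde\sigma_Q^2$ of [VGH01] is the variance of the linear term in the Taylor expansion of $Q$ about $\mu$.

Define the *guaranteed sample size* by

$$m_*=\min_{v,f}\ \frac{\alpha_{v,\cdot|f}}{P(F_v=f)}. \tag{1}$$

Thus every row has at least its expected share of $m_*$ cases. The *complete-structure counterpart* of the net is $R\sim Dir(m_*P)$. Under $R$, the response is

$$Beta\big(N\hat q,\ N(1-\hat q)\big),\qquad N=m_*P(E=e).$$

Its variance is $\hat q(1-\hat q)/(N+1)$. Apart from the use of $m_*$ and the bookkeeping of prior counts, this is the formula in Footnote 2 of [VGH01].

We need three known facts.

**(D1)** Partition the coordinates into blocks. A vector is $Dir(\beta)$ exactly when its vector of block totals and its vectors of within-block proportions are independent Dirichlet vectors. Their parameters are the block sums of $\beta$ and the restrictions of $\beta$, respectively.

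**(D2)** If $S\sim Dir(\beta)$, $M=\sum_x\beta_x$ and $g>0$, then $\mathbb E\langle S,g\rangle^{-M}=\prod_xg(x)^{-\beta_x}$. This is the finite case of the identity in [CR90].

**(D3)** If $S\sim Dir(Mp)$ for a probability vector $p$, and $\phi$ is convex, then $\mathbb E\phi(\langle S,g\rangle)$ is nonincreasing in $M$ [LP18].

A *generator* is a $C^4$ function $\phi$ on an open interval $I$ with $\phi''>0$. It defines the Bregman loss $\phi(y)-\phi(a)-\phi'(a)(y-a)$ for estimating $y$ by $a$. The Bayes risk for an unknown $Y$ is then $\mathbb E\phi(Y)-\phi(\mathbb EY)$. Since $P_\Theta$ and $R$ have the same mean, comparing their risks amounts to comparing expectations of $\phi$. For $M>0$, put

$$\mathcal C_M=\{\text{generators }\phi:\ (\phi'')^{-1/(M+2)}\text{ is concave}\}.$$

We write $\bar y=1-y$ and $(M)_j=M(M+1)\cdots(M+j-1)$.

## 3 Finite-Sample Credible Intervals for Query Responses

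Let $kl(q,t)=q\log(q/t)+\bar q\log(\bar q/\bar t)$. We will show that

$$\{t:\ N\,kl(\hat q,t)\le\log(2/\delta)\} \tag{2}$$

contains $Q$ with posterior probability at least $1-\delta$.

Our derivation builds the net one row at a time and reduces each step to a $2\times2$ table. For that table, the effect of structure turns out to be a positive integral of the quadratic form

$$\mathcal B_y(D,A)=(M+2)(M+3)\phi''(y)D^2+2(M+3)\phi'''(y)DA+\phi''''(y)A^2 .$$

**Lemma 1** *(i) A generator $\phi$ lies in $\mathcal C_M$ if and only if $\mathcal B_y$ is positive semidefinite for all $y\in I$.*

*(ii) Let $\phi\in\mathcal C_M$, $y_0\in I$, $0<L<M$ and $W\sim Beta(L,M-L)$. Then $\tilde\phi(y)=\mathbb E\phi(Wy+\bar Wy_0)$ lies in $\mathcal C_L$.*

**Proof.** Both conditions in (i) say that $(M+3)(\phi''')^2\le(M+2)\phi''\phi''''$.

For (ii), define $\Psi(y,s)=s^{-M-2}\phi''(y/s)$ on the convex cone $\{s>0,\ y/s\in I\}$. Its second derivative at $(y,1)$ in the direction $(\tau,\sigma)$ is $\mathcal B_y(-\sigma,\tau-y\sigma)$. By homogeneity, $\phi\in\mathcal C_M$ exactly when $\Psi$ is convex. In that case

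$$\tilde\Psi(y,s)=\int_0^\infty\Psi(y+ty_0,\ s+t)\,t^{M-L-1}dt$$

is finite, convex, and homogeneous of degree $-L-2$. Substituting $w=1/(1+t)$ gives

$$\tilde\Psi(y,1)=\int_0^1w^{L+1}\bar w^{M-L-1}\phi''(wy+\bar wy_0)\,dw,$$

a positive multiple of $\tilde\phi''(y)$. Now apply the convexity criterion with $L$ in place of $M$. □

List the cells of a $2\times2$ table by rows, and write $\det x=x_1x_4-x_2x_3$.

**Lemma 2** *Let $\beta=(a,b,c,d)$ be positive, with sum $M$ and $ad=bc$. Let $R\sim Dir(\beta)$ and $T=(UV,U\bar V,\bar UV,\bar U\bar V)$, where $U\sim Beta(a+b,c+d)$ and $V\sim Beta(a+c,b+d)$ are independent. There is a finite, nonzero, positive measure $\kappa$ on the simplex such that, for every $\phi\in C^4(I)$ and $g\in I^4$,*

$$\mathbb E\phi(\langle R,g\rangle)-\mathbb E\phi(\langle T,g\rangle)=\frac1{(M)_4}\int\mathcal B_{\langle s,g\rangle}\big(D,\ D\langle s,g\rangle-\det g\big)\,\kappa(ds), \tag{3}$$

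*where $D=g_1-g_2-g_3+g_4$.*

**Proof.** The condition $ad=bc$ gives $\mathbb ET=\mathbb ER$.

*Step 1: a positive kernel.* On $O=(0,\infty)^4$, put $\xi=x_1x_4$ and $\zeta=x_2x_3$. For integers $i,j$, define

$$\rho_{i,j}(x)=\gamma_{i,j}\,x^{\beta-1}\xi^i\zeta^j,\qquad \gamma_{i,j}=\frac1{\Gamma(a+i)\Gamma(d+i)\Gamma(b+j)\Gamma(c+j)},$$

where $x^{\beta-1}=\prod_kx_k^{\beta_k-1}$ and $1/\Gamma$ is zero at the poles of $\Gamma$. Let $\rho^-_{i,j}=\rho_{i,j}1_{\{\xi<\zeta\}}$ and $\rho^+_{i,j}=\rho_{i,j}1_{\{\xi>\zeta\}}$. For fixed $l$, the reflection formula and Stirling's formula give

$$|\gamma_{j,l-j}|+|\gamma_{l-j,j}|=O(j^{2-2l-M})\qquad(j\to\infty). \tag{4}$$

Consequently

$$K_2=\sum_{j\ge1}j\,(\rho^-_{1+j,1-j}+\rho^+_{1-j,1+j})$$

converges absolutely, satisfies $|K_2|\le Cx^\beta$, and is homogeneous of degree $M$.

We claim that $K_2>0$ wherever $\xi\ne\zeta$. By symmetry, assume $z=\xi/\zeta<1$. Let $G(t)={}_2F_1(-b,-c;d+1;t)$. Since $j!/(a+1)_j=a\int_0^1t^j\bar t^{\,a-1}dt$, we have

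$$\frac{K_2}{\rho_{1,1}}=\sum_{j\ge1}j\frac{(-b)_j(-c)_j}{(a+1)_j(d+1)_j}z^j=a\int_0^1\bar t^{\,a-1}\,tz\,G'(tz)\,dt .$$

Euler's transformation gives, for $0<t<1$,

$$G'(t)=\frac{bc}{d+1}\,\bar t^{\,b+c+d}\,{}_2F_1(b+d+1,\ c+d+1;\ d+2;\ t)>0 .$$

This proves the claim.

*Step 2: integration by parts.* Let $\mathcal L$ denote the Laplace transform on $O$, evaluated at $g\in O$. By (D2), $\mathcal L\rho_{0,0}=\mathbb E\langle R,g\rangle^{-M}$.

Define measures $\nu_l=x^{\beta-1}\xi^l\,\delta_0(\det x)$ for $l=1,2$, where $\delta_0$ is the Dirac distribution. In the coordinates

$$x=r\,(uv+t,\ u\bar v-t,\ \bar uv-t,\ \bar u\bar v+t)$$

we have $\det x=r^2t$ and $dx=r^3\,dr\,du\,dv\,dt$. So $\nu_1$ is carried by $t=0$, with density

$$r^{M-1}\,u^{a+b-1}\bar u^{c+d-1}\,v^{a+c-1}\bar v^{b+d-1}.$$

Hence $\mathcal L\nu_1$ is a constant multiple of $\mathbb E\langle T,g\rangle^{-M}$, and $0<\mathcal L\nu_2<\infty$.

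Cayley's operator $\Omega=\partial_1\partial_4-\partial_2\partial_3$ satisfies

$$\Omega\rho_{i,j}=\rho_{i-1,j}-\rho_{i,j-1},\qquad \Omega e^{-\langle x,g\rangle}=(\det g)\,e^{-\langle x,g\rangle}.$$

For smooth homogeneous $\rho$, the product rule gives

$$\Omega[\rho\,F(\det x)]=F\,\Omega\rho+\rho\,[(\deg\rho+2)F'+(\det x)F''].$$

This also holds for distributions $F$, since $\nabla\det\ne0$ on $O$. Take $F=1_{(-\infty,0)}$ and use $t\delta_0'=-\delta_0$. For $i\ge1$ and $l=i+j\in\{1,2\}$, we obtain on $O$

$$\Omega\rho^-_{i,j}=\rho^-_{i-1,j}-\rho^-_{i,j-1}-(M+2l-3)\gamma_{i,j}\,\nu_l. \tag{5}$$

We may take Laplace transforms in (5), replacing $\Omega$ by $\det g$, with no boundary terms. To see this, test (5) against $\chi_\varepsilon e^{-\langle x,g\rangle}$. Here $\chi_\varepsilon=\prod_k\omega(\varepsilon\log x_k)$, and $\omega$ is smooth, compactly supported and equal to 1 near 0. Uniformly for $\varepsilon\le1$,

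$$|\Omega(\chi_\varepsilon e^{-\langle x,g\rangle})|\le C(\xi^{-1}+\zeta^{-1})e^{-\langle x,g\rangle/2}.$$

Each of $(\xi^{-1}+\zeta^{-1})|\rho^-_{i,j}|$, $|\rho^-_{i-1,j}|$ and $|\rho^-_{i,j-1}|$ is at most $Cx^{\beta-1}\zeta^{l-1}$. Dominated convergence therefore applies as $\varepsilon\to0$.

The same argument applies to $\rho^+_{i,j}$ when $j\ge1$, with the opposite sign on $\nu_l$.

*Step 3: the transform identity.* First suppose $M>2$, and put

$$K_1=\sum_{j\ge1}(\rho^-_{j,1-j}-\rho^+_{1-j,j}).$$

Sum the transformed identities over the terms of $K_1$, and then over those of $K_2$. The sums telescope. By (4), the coefficients left over after $J$ terms are $O(J^{2-M})$ and $O(J^{1-M})$ respectively. The coefficients of $K_1$ and of the $\nu_l$ terms are summable. So there are constants $\lambda_1,\lambda_2$ with

$$\begin{aligned}(\det g)\,\mathcal LK_1&=\mathbb E\langle R,g\rangle^{-M}-\lambda_1\mathbb E\langle T,g\rangle^{-M},\\ (\det g)\,\mathcal LK_2&=\mathcal LK_1-\lambda_2\mathcal L\nu_2 .\end{aligned}$$

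At $g=\mathbf 1=(1,1,1,1)$, the first equation gives $\lambda_1=1$. Differentiating it in $g_1$ at that point gives $\mathcal LK_1(\mathbf 1)=-M(\mathbb ER_1-\mathbb ET_1)=0$. The second equation then gives $\lambda_2=0$. Therefore

$$\mathbb E\langle R,g\rangle^{-M}-\mathbb E\langle T,g\rangle^{-M}=(\det g)^2\,\mathcal LK_2(g). \tag{6}$$

Now fix $g$ and $\beta/M$. The two expectations, written as Dirichlet and Beta integrals, are holomorphic in $\operatorname{Re}M>0$. So is $\mathcal LK_2(g)$, because (4) holds locally uniformly there with $\operatorname{Re}M$ in the exponent. Hence (6) holds for all $M>0$.

Put $\kappa(ds)=\Gamma(M+4)K_2(s)\,ds$ on the simplex. By homogeneity,

$$\mathcal LK_2(g)=\int\langle s,g\rangle^{-M-4}\kappa(ds).$$

*Step 4: general $\phi$.* Let $g\in\mathbb R^4$ and $\phi(y)=(1-\lambda y)^{-M}$, with $|\lambda|$ small. Direct calculation gives

$$\frac{\mathcal B_y(D,Dy-\det g)}{(M)_4}=\frac{\lambda^2(D-\lambda\det g)^2}{(1-\lambda y)^{M+4}}=\frac{\det(\mathbf 1-\lambda g)^2}{(1-\lambda y)^{M+4}}.$$

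So (3) for this $\phi$ is (6) evaluated at $\mathbf 1-\lambda g$. Comparing powers of $\lambda$ proves (3) for all polynomials. These are dense in $C^4$ on compact intervals, which completes the proof. □

**Theorem 1** *Let $M>0$ and let $\phi$ be a generator on $I$. The following are equivalent.*

*(a) For every belief net with $m_*\ge M$ and every $I$-valued function $g$ of its variables,*

$$\mathbb E\phi(\langle P_\Theta,g\rangle)\le\mathbb E\phi(\langle R,g\rangle),\qquad R\sim Dir(MP). \tag{7}$$

*(b) Inequality (7) holds for all such $g$ in one net consisting of two unconnected binary nodes, each with row total $M$.*

*(c) The function $(\phi'')^{-1/(M+2)}$ is concave.*

**Proof.** Clearly (a) implies (b).

Assume (b). Given $y\in I$ and reals $D_0,A_0$, apply Lemma 2 to

$$g=y\mathbf 1+(\varepsilon+\varepsilon A_0+\varepsilon^2D_0,\ \varepsilon,\ \varepsilon A_0,\ 0).$$

Then $D=\varepsilon^2D_0$ and $D\langle s,g\rangle-\det g=\varepsilon^2A_0+O(\varepsilon^3)$, uniformly in $s$. Dividing (3) by $\varepsilon^4$ and letting $\varepsilon\to0$ gives $\mathcal B_y(D_0,A_0)\ge0$. Lemma 1(i) yields (c).

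It remains to show that (c) implies (a). Call a random probability vector $S$ with positive mean $p$ *$M$-dominated* if

$$\mathbb E\phi(\langle S,g\rangle)\le\mathbb E\phi(\langle S',g\rangle),\qquad S'\sim Dir(Mp),$$

for all $\phi\in\mathcal C_M$ and all $g$ with values in the domain of $\phi$.

Given a set $Y_0$ of coordinates and a probability vector $V$, let $S*V$ be the vector obtained by splitting each $S_y$, $y\in Y_0$, into the coordinates $S_yV_x$. Consider two statements, each quantified over all admissible parameters.

- **Product$(k,l)$:** If $U\sim Dir(Lp)$ and $V\sim Dir(Lr)$ are independent, with $k$ and $l$ coordinates, then $U\otimes V$ is $L$-dominated.
- **Split$(k,l)$:** Let $S$ be $M$-dominated with mean $p$, and let $|Y_0|=k$. If $V$ is an independent Dirichlet vector with $l$ coordinates and total parameter at least $Mp(Y_0)$, then $S*V$ is $M$-dominated.

*Product$(k,l)$ implies Split$(k,l)$.* Put $L=Mp(Y_0)$ and $r=\mathbb EV$. For fixed $V$, the quantity $\langle S*V,g\rangle$ is an $S$-average of an $I$-valued function. For fixed $S$, it is a $V$-average of one. So $\mathbb E\phi(\langle S*V,g\rangle)$ does not decrease when we replace $S$ by a $Dir(Mp)$ vector and then, using (D3), replace $V$ by a $Dir(Lr)$ vector.

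If $L=M$, Product applies directly. Otherwise (D1) gives $S=(WU,\bar WZ)$. Here $W\sim Beta(L,M-L)$, the vector $U$ is Dirichlet on $Y_0$ with total parameter $L$, and $W,U,Z,V$ are independent. Thus

$$S*V=\big(W(U\otimes V),\ \bar WZ\big).$$

Condition on $Z$ and integrate over $W$. By Lemma 1(ii), the result is a generator in $\mathcal C_L$ evaluated at a $(U\otimes V)$-average. Product lets us replace $U\otimes V$ by an independent Dirichlet vector with the same mean and total parameter $L$. By (D1), the whole vector is now $Dir(M\,p*r)$, as required.

*Product$(k,l)$ always holds.* We use induction on $k+l$. The cases $k=1$ and $l=1$ are trivial, and the case $k=l=2$ follows from Lemmas 1(i) and 2. By symmetry, assume $k\ge3$.

Merge the last two coordinates of $U$ to obtain $U'$. Their proportions $B\sim Dir(Lp_{k-1},Lp_k)$ are independent of $(U',V)$. By induction, $U'\otimes V$ is $L$-dominated. Splitting the $l$ cells in its last row by $B$ gives $U\otimes V$, and $B$ has exactly the total parameter that Split requires. Finally, Split$(l,2)$ holds by induction, since $l+2<k+l$.

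*The net.* Start from the one-coordinate vector and process the nodes in topological order. At node $v$, take each $f$ in turn, and split by $\Theta_{v|f}$ those assignments to the earlier variables that have $F_v=f$. Their total mean mass is $P(F_v=f)$. The row is independent of all rows used so far, and $\alpha_{v,\cdot|f}\ge MP(F_v=f)$ by (1). Each step therefore preserves $M$-domination, and the final vector is $P_\Theta$. □

**Theorem 2** *For every belief net and every query, with $N=m_*P(E=e)$,*

$$\begin{aligned}Pr\{Q\ge t\}&\le e^{-N\,kl(\hat q,t)}\qquad(\hat q\le t<1),\\ Pr\{Q\le t\}&\le e^{-N\,kl(\hat q,t)}\qquad(0<t\le\hat q).\end{aligned} \tag{8}$$

*Hence (2) has posterior probability at least $1-\delta$. For each net, (8) fails for some query if $m_*$ is replaced by any larger number. Moreover,*

$$\tilde\sigma_Q^2\le\frac{\hat q(1-\hat q)}{(m_*+1)P(E=e)},$$

*and for queries without evidence the same bound holds for the exact variance of $Q$.*

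**Proof.** For $\phi(y)=y^{-m_*}$, the function $(\phi'')^{-1/(m_*+2)}$ is linear. Theorem 1 and (D2) give, for every $g>0$,

$$\mathbb E\langle P_\Theta,g\rangle^{-m_*}\le\exp\big(-m_*\langle P,\log g\rangle\big). \tag{9}$$

Let $g$ equal $\hat q/t$ on $\{H=h,E=e\}$, equal $(1-\hat q)/\bar t$ on $\{H\ne h,E=e\}$, and equal 1 elsewhere. Then

$$\langle P_\Theta,g\rangle=1-P_\Theta(e)\frac{(Q-t)(t-\hat q)}{t\bar t},\qquad\langle P,\log g\rangle=P(e)\,kl(\hat q,t).$$

Each event in (8) implies $\langle P_\Theta,g\rangle\le1$. Markov's inequality and (9) prove (8).

For optimality, take a row attaining the minimum in (1), and ask for $X_v=x$ given $F_v=f$. Then $Q=\Theta_{v,x|f}$ is exactly $Beta(N\hat q,N(1-\hat q))$, so $Pr\{Q\le t\}$ has order $t^{N\hat q}$ as $t\to0$. A bound with $N'>N$ would make it $O(t^{N'\hat q})$.

Finally, $\phi(y)=y^2$ in Theorem 1 gives

$$\operatorname{Var}\langle P_\Theta,g\rangle\le\operatorname{Var}_P(g)/(m_*+1).$$

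Take $g=(1_{\{H=h\}}-\hat q)1_{\{E=e\}}$. Then $\operatorname{Var}_P(g)=P(e)\hat q(1-\hat q)$ and $\langle P_\Theta,g\rangle=P_\Theta(e)(Q-\hat q)$. This settles the case without evidence.

In general, $\langle P_\Theta,g\rangle$ is affine in each of the independent rows. In its expansion about $\mu$, terms involving different sets of rows are therefore uncorrelated. Its variance is at least that of its linear part, which is $P(e)^2\tilde\sigma_Q^2$. □

**Size of $m_*$:** The results above hold for any posterior. We now relate $m_*$ to the number $m$ of complete training cases. A BDe prior [HGC95] has parameters $m_0P_0(X_v=x,F_v=f)$ for some positive joint distribution $P_0$. Call the graph *decomposable* if the parents of each node are pairwise adjacent. Examples include rooted trees, naive Bayes nets and tree-augmented naive Bayes nets.

**Proposition 3** *(i) Assume a BDe prior. If the graph is decomposable, then $m_*=m+m_0$ for every sample. Otherwise there are arbitrarily large samples along which $m_*$ stays bounded.*

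*(ii) Take any graph, with $n_r$ CPtable rows. Draw $\Theta$ from the Dirichlet prior and the sample from $P_\Theta$. Fix $\lambda>0$ and $\eta\in(0,1)$, and let $\alpha_{\min}$ be the smallest posterior row total. With probability at least $1-\eta$,*

$$\frac m{m_*}\le(1+\lambda)\Big(1+\frac{\log(n_r/\eta)}{\lambda\,\alpha_{\min}}\Big).$$

*In particular, the uniform prior gives $m_*\ge m/(2+\log(n_r/\eta))$ with that probability.*

**Proof.** (i) The posterior parameters are $(m+m_0)\hat P(X_v=x,F_v=f)$, where $\hat P$ mixes $P_0$ with the empirical distribution. In a decomposable graph, the parents of $v$ all lie in the family of its last parent, meaning that node together with its own parents. By induction in topological order, $P$ and $\hat P$ agree on every family. So every ratio in (1) equals $m+m_0$.

Otherwise some node $v$ has nonadjacent parents $u,w$. Choose samples in which $(X_u,X_w)$ is empirically uniform on all value pairs except one. Let the other variables be empirically uniform and independent of one another and of this pair.

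As these samples grow, the mean of each observed row tends to the positive empirical marginal of its node. Unobserved rows keep their prior means. So every $P(F_v=f)$ stays bounded away from zero, while a row of $v$ containing the missing pair has total at most $m_0$.

(ii) Let $m_f$ count the cases with $F_v=f$. Given $\Theta$, it is binomial. Since $1-e^{-\lambda}\ge\lambda/(1+\lambda)$,

$$\mathbb E\exp\Big(\frac{\lambda}{1+\lambda}\,mP_\Theta(f)-\lambda m_f\Big)\le1.$$

Jensen's inequality, conditional on the sample, lets us replace $P_\Theta(f)$ by its posterior mean $P(f)$. Markov's inequality and a union bound then show that, with probability at least $1-\eta$, all rows satisfy

$$mP(f)\le(1+\lambda)\big(m_f+\lambda^{-1}\log(n_r/\eta)\big).$$

Divide by $\alpha_{v,\cdot|f}\ge\max(m_f,\alpha_{\min})$. For the uniform prior, take $\lambda=1$ and use $\alpha_{\min}\ge2$. □

**Computational Issues:** All the marginals in (1) can be found in one propagation, in time $O(n\exp(w))$ for $n$ nodes and induced width $w$ [Dar00]. This is done once per net. Each query then needs only $\hat q$ and $P(e)$, which ordinary inference already produces, and a one-dimensional search for each endpoint of (2).

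## 4 Exact Examples

### 4.1 Results for Two Unconnected Nodes

By Theorem 1, this net already decides whether a generator is safe. Table 1 lists the common cases.

Table 1: Generators for which structure never increases risk

| Generator $\phi(y)$ | Safe at total count $M$? |
|---|---|
| $y^2$ (squared error) | always |
| $y\log y+\bar y\log\bar y$ (logarithmic loss) | always |
| $y\log y$ and $-\log y$ | always |
| $y^s/(s(s-1))$, with $y>0$ and $s\ne0,1$ | exactly when $-M\le s\le2$ |
| $e^{\lambda y}$, with $\lambda\ne0$ | never |

For the example in Section 1, take $M=2$, both means $1/2$, and $g=X_1-X_2$. The net gives $U-V$. By (D1), its counterpart $Dir(\frac12,\frac12,\frac12,\frac12)$ gives $W(2B-1)$, with $W$ uniform and $B\sim Beta(\frac12,\frac12)$ independent. Both variables are symmetric with variance $1/6$, but their mean absolute values are $1/3$ and $\frac12\cdot\frac2\pi=\frac1\pi$.

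### 4.2 Results for Naive Bayes

One might hope to replace (8) by the Beta tail probability itself, or to bound the variance of every conditional response by the Beta variance. Both fail, even up to a constant factor.

Let the binary class $H$ have parameter $U\sim Beta(\frac12,\frac12)$. Give each of $n$ binary features the row $Beta(\frac14,\frac14)$ when $H=1$, and $Beta(\frac{1-\varepsilon}2,\frac\varepsilon2)$ when $H=0$. Then $m_*=1$. Ask for $H=1$ given that all features equal 1.

Fix $n$ and let $\varepsilon\to0$. Then $\hat q\to1/(1+2^n)$, and the odds $Q/\bar Q$ converge in distribution to $UZ/\bar U$. Here $Z$ is a product of $n$ independent $Beta(\frac14,\frac14)$ variables. Let $\tau\approx0.599$ be the expected square root of one factor. We have $\tau>1/2$ because $\sqrt y>y$ on $(0,1)$. In the limit,

$$Pr\{Q\ge\tfrac12\}=\tfrac2\pi\,\mathbb E\arctan\sqrt Z\ge\tfrac12\tau^n,\qquad Pr\{Q\le\tfrac14\}\ge Pr\{U\le\tfrac14\}=\tfrac13 .$$

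The variance of $Q$ is at least $1/16$ times the product of these probabilities, and so at least $\tau^n/96$.

The Beta counterpart has tail probability at most $2\hat q\le2^{1-n}$ at $1/2$, and variance at most $2^{-n}$. Both ratios therefore grow at least like $(2\tau)^n$.

### 4.3 Discussion

Consider a decomposable net with a BDe prior, $m+m_0=1000$, $P(e)=0.2$ and $\hat q=0.3$. Theorem 2 places $Q$ in $[0.225,\,0.383]$ with probability at least 90%. This holds however many nodes the net has and however many of its cells are empty.

For large $N$, interval (2) is wider than the equal-tailed Beta interval by the factor $\sqrt{2\log(2/\delta)}/z_{\delta/2}$, where $z_{\delta/2}$ is the upper normal quantile. This factor is about 1.49 at $\delta=0.1$ and 1.18 at $\delta=0.001$, and it tends to 1 as $\delta\to0$.

The interval does not measure how much structure helps. When the evidence is so rare that $N$ is small, it is wide even if the true posterior is narrow. The Delta-method interval may then be much shorter, but it lacks this finite-sample guarantee.

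## 5 Related Work

The closest work is [VGH01] and its extension [VSGH08], which obtain error-bars from an approximate variance and a fitted normal or Beta distribution. Kleiter [Kle96] also uses Beta approximations. Hooper [Hoo08] shows that, under a BDe prior, a response is exactly Beta when it is a CPtable entry of an equivalent structure. Theorem 2 gives an inequality for all queries and all structures.

Other work concerns second moments. Neapolitan and Kenevan [NK91] bound the variances of node marginals in trees of binary variables. Hooper et al. [HAGH09] improve variance approximations by doubling the net, a method that is exact for queries without evidence. Nakamura, Nishino and Yasuda [NNY26] compute variances of marginals in polynomial time for bounded treewidth. Variances alone give only Chebyshev-type intervals, whereas (8) decays exponentially in $N$.

Tail bounds of the form (8) are known for a single Beta variable [Düm98] and for means of a single Dirichlet process. Perrault et al. [PBM+24] review these and extend them to sums of independent Dirichlet means. Our passage from (9) to (8) is the same Chernoff argument. The new ingredient is that (9) holds for a belief net, where rows are multiplied together and reused across contexts. Osband and Van Roy [OV17] compare Dirichlet means with Gaussians in convex order, and Letac and Piccioni [LP18] compare them with each other.

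That fitting a correct submodel lowers asymptotic variance is classical [Alt84]. For frequentist estimation under independence, the comparison even holds for all convex losses. Indeed, the product of the empirical margins is the conditional expectation of the empirical table given those margins. Theorem 1 shows that the posterior analogue of this Rao–Blackwell property fails, and identifies the part that survives. Its condition resembles the concavity of $1/\phi''$ used by Latała and Oleszkiewicz [LO00] to tensorize $\phi$-entropies. We know of no earlier version of (3), of Theorem 1, or of (9) for networks.

## 6 Conclusion

**Further Extensions:** The proof of Theorem 1 uses only that each row serves a fixed set of assignments to the earlier variables. Inequalities (7) and (8) therefore also hold for decision-tree CPtables [BFGK96], with $P(F_v=f)$ in (1) replaced by the probability of reaching the leaf.

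Our proof of necessity uses real-valued $g$. We do not know whether (7) holds for every convex $\phi$ when $g$ is the indicator of an event. Incomplete training data, which destroy the independence of the rows, are also outside our analysis.

**Contributions:** We asked whether the complete-structure posterior is a safe substitute for the posterior of a structured net. For Bregman risks of expectations, it is safe exactly when $(\phi'')^{-1/(m_*+2)}$ is concave. For conditional queries, its tail probabilities and variance can be too small by arbitrarily large factors, but its Kullback–Leibler tail bound always holds. This gives every belief net finite-sample error-bars at the cost of computing one additional number.
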